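# Sharp tail conditions for Schwarz-tuned composite quantile regression in partially functional linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite quantile regression for partially functional linear models is meant to need no assumption on the error tails. Its theory treats the truncation level and the adaptive lasso penalty as deterministic. In practice both minimize a Schwarz criterion built on the logarithm of the check loss, and we ask whether the tuned estimator is still robust.

We consider sub-Gaussian covariates, a fixed number of scalar predictors and a search over the whole lasso path. We assume that the scalar predictors are uncorrelated with the curve, or that the slope coefficients decay at their nominal polynomial order. Selection is then consistent if and only if $P(|\varepsilon|>y)=o\{(y\log y)^{-1/2}\}$. The risk, for squared error truncated at one, is asymptotically that of the oracle if and only if $P(|\varepsilon|>y)=o\{(y\log y)^{-1}\}$. Cauchy errors fall between the two conditions: the estimator has the oracle limit law, but its risk at a fixed parameter is larger by a factor of exact order $\log n$.

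Under power-law decay we also find the error of the slope estimator with its constant. Finally, a criterion calibrated by differences of losses attains the oracle risk and the optimal slope rate, adaptively and with no tail condition.

*Keywords:* Partially functional linear regression model; Composite quantile regression; Schwarz criterion; Heavy tails; Oracle property

## 1. Introduction

Many regression problems involve a curve together with a few scalar measurements, and the partially functional linear model is the usual starting point for such data. Hall and Horowitz (2007) found the optimal rate for the slope function when the curve is the only predictor. Shin (2009) added scalar predictors, and Kong, Xue, Yao, and Zhang (2016) let their number be large. These methods expand the slope in functional principal components and fit by least squares.

The check loss is a natural replacement when the errors have heavy tails. Kato (2012) studied it for a functional predictor, and Lu, Du, and Sun (2014) for the partially functional model. Zou and Yuan (2008) pooled several quantile levels to gain efficiency. Du, Xu, and Cao (2018) brought this composite quantile regression (CQR) to the partially functional model, and Cao and Sun (2021) studied a weighted version.

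For variable selection, Du et al. (2018) use the adaptive lasso of Zou (2006). Their theorems concern deterministic tuning and impose no moment condition on the error. Fan, Fan, and Barut (2014) have results of the same kind in high dimensions. The estimator that Du et al. compute, however, chooses its tuning parameters by a Schwarz information criterion (SIC), and its largest gains over least squares are reported for Cauchy errors.

Criteria of this type go back to Machado (1993) and Koenker, Ng, and Portnoy (1994). Their selection consistency is studied by Lee, Noh, and Park (2014) and Zheng, Peng, and He (2015). To our knowledge, that theory concerns settings in which the average check loss stays bounded, which fails for Cauchy errors. It is well known that selection criteria can be sensitive to outliers (Ronchetti & Staudte, 1994). It is also known that consistent selection inflates the *worst-case* risk, along parameter values that drift to zero (Leeb & Pötscher, 2008; Yang, 2005). We know of no result that identifies the error laws for which the tuned quantile estimator keeps its oracle behaviour at a *fixed* parameter.

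This paper identifies them, under the conditions of Section 2. The logarithm in the SIC makes the price of a parameter proportional to the total loss. A single error of order $n^2/\log n$ makes this price exceed what any predictor can gain, and the criterion then discards every scalar predictor. We show that this event determines two exact tail conditions, one for selection consistency and one for oracle risk. Cauchy errors satisfy the first and violate the second. We also determine how the tails affect the slope estimator, and we give a tuning rule that is free of these defects.

Section 2 describes the estimators and states the results. Section 3 applies them to the simulation designs of Du et al. (2018), and Section 4 concludes. The proofs are in the Appendix.

## 2. Estimation and variable selection

### 2.1. Partially functional linear regression model

We observe $n$ independent copies of $(X,Z,Y)$, where

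$$Y=\langle\beta,X\rangle+Z^T\theta+\varepsilon. \tag{1}$$

Here $X\in L^2[0,1]$ and $Z\in\mathbb R^p$ have mean zero, $p$ is fixed, and $\varepsilon$ is independent of $(X,Z)$. The parameters are fixed, and $I=\{j:\theta_j\ne0\}$ is assumed nonempty.

The covariance operator $K$ of $X$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and an orthonormal eigenbasis $(\phi_j)$. Put $\gamma_j=\langle\beta,\phi_j\rangle$. The operator $\hat K=n^{-1}\sum_iX_i\otimes X_i$ has eigenpairs $(\hat\lambda_j,\hat\phi_j)$, and $\mathcal H_m$ is the span of $\hat\phi_1,\dots,\hat\phi_m$.

### 2.2. Estimation based on the composite quantile

Fix $M\ge1$. Let $\tau_k=k/(M+1)$ and $\rho_\tau(y)=y\{\tau-1(y<0)\}$. For $t\in\mathbb R^p$ define

$$L_m(t)=\min_{\nu\in\mathbb R^M,\ \varphi\in\mathcal H_m}\ \sum_{k=1}^M\sum_{i=1}^n\rho_{\tau_k}\big(Y_i-\nu_k-Z_i^Tt-\langle\varphi,X_i\rangle\big). \tag{2}$$

Let $\hat\theta^{CQR}$ minimize $L_m(t)$, and write $L_m$ for the minimum. The *lasso path at level $m$* is the set of minimizers of

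$$L_m(t)+\varrho\sum_{j=1}^p|t_j|\,/\,|\hat\theta_j^{CQR}|^2,\qquad 0\le\varrho\le\infty. \tag{3}$$

We use the convention $0\cdot\infty=0$, so that $\varrho=\infty$ gives $t=0$. The criterion of Du et al. (2018) is

$$\mathrm{SIC}(m,t)=\log L_m(t)+\frac{\log n}{2n}\{m+p_1(t)+M\}, \tag{4}$$

where $p_1(t)$ counts the nonzero entries of $t$.

Let $(\hat m,\hat\theta)$ minimize (4) over $1\le m\le N$ and over the lasso path at level $m$, with ties broken measurably. Let $\hat\beta$ be the corresponding minimizer $\varphi$ in (2), and let $\hat I$ be the support of $\hat\theta$. Du et al. do not specify $N$. We take any sequence with

$$N/n^{1/(a+2b)}\to\infty,\qquad N\log n=o(n^{1/4}),$$

where $a$ and $b$ are defined in C2 below. The choice $N=\lfloor n^{1/4}/\log^2n\rfloor$ works for all admissible $a$ and $b$.

We use the following conditions.

**C1.** Every variable $t^TZ+\langle h,X\rangle$ has sub-Gaussian norm at most $C$ times its standard deviation.

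**C2.** $C^{-1}j^{-a}\le\lambda_j\le Cj^{-a}$ and $|\gamma_j|\le Cj^{-b}$, where $a>1$ and $b>a/2+1$.

**C3.** $Z=\eta+\langle g,X\rangle$, where $g=(g_1,\dots,g_p)^T$ has components in $L^2[0,1]$, $\eta$ is uncorrelated with $X$, and $\Sigma=E\eta\eta^T$ is positive definite.

**C4.** The distribution function $F$ of $\varepsilon$ satisfies $|F(c_k+y)-\tau_k-f_ky|\le Cy^2$ for all $y$, with some $c_k\in\mathbb R$ and $f_k>0$, $k=1,\dots,M$.

**C5.** Either $g=0$, or $\sum_{j>m}\gamma_j^2\ge C^{-1}m^{1-2b}$ for all $m\geq1$.

**Remark 1.** Condition C1 is stronger than the fourth-moment assumption of Du et al. (2018). We need it because risk bounds require exceptional events of probability $o(1/n)$. Condition C2 requires no spacing of the eigenvalues. Condition C4 holds if the error density is positive and Lipschitz near the $M$ quantiles, and it says nothing about the tails. Condition C5 controls the truncation bias of $\hat\theta$ and is used only in Theorem 2.

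Put

$$\bar f=\sum_kf_k,\qquad \sigma^2=\sum_{k,l}(\tau_k\wedge\tau_l-\tau_k\tau_l),\qquad \varpi=\sigma^2/\bar f^2,\qquad H(y)=P(|\varepsilon|>y).$$

The slope estimator is governed by a random effective sample size,

$$n_e=\frac{n^2\bar f}{S\log n},\qquad\text{where}\quad S=\sum_{k=1}^M\sum_{i=1}^n\rho_{\tau_k}(\varepsilon_i-c_k).$$

**Theorem 1.** *Suppose that C1–C4 hold and $H(y)=o\{(y\log y)^{-1/2}\}$ as $y\to\infty$.*

(i) *$n_e\to\infty$ in probability, and $\|\hat\beta-\beta\|^2=O_p\big(n_e^{-(2b-1)/(a+2b)}\big)$.*

(ii) *If also $j^a\lambda_j\to\lambda_*>0$ and $j^{2b}\gamma_j^2\to\gamma_*^2>0$, then in probability*

$$\frac{\hat m}{(\lambda_*\gamma_*^2n_e)^{1/(a+2b)}}\to1,\qquad (\lambda_*\gamma_*^2n_e)^{(2b-1)/(a+2b)}\,\|\hat\beta-\beta\|^2\to\frac{\gamma_*^2}{2b-1}.$$

**Remark 2.** The efficiency constant $\varpi$, which motivates the use of several levels, does not appear in (ii).

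For $N(0,\sigma_\varepsilon^2)$ errors, $E\rho_{\tau_k}(\varepsilon-c_k)=\sigma_\varepsilon^2f_k$. Hence $n_e\sim n/(\sigma_\varepsilon^2\log n)$ for every $M$. After tuning, nineteen levels estimate the slope no better than the median alone, to first order.

For standard Cauchy errors, $S\sim(M/\pi)n\log n$ in probability and $\bar f=(M+1)/(2\pi)$. Hence

$$n_e\sim\frac{M+1}{2M}\,\frac{n}{\log^2n}.$$

A second logarithm is lost, and adding levels makes the estimator worse.

### 2.3. Variable selection based on the composite quantile

Let $\Sigma_I$ be the submatrix of $\Sigma$ indexed by $I$. The oracle limit law is $N(0,\varpi\Sigma_I^{-1})$, whose second moment is $v_0=\varpi\operatorname{tr}(\Sigma_I^{-1})$. We measure accuracy by

$$\mathcal R_n=E\min\{|\hat\theta-\theta|^2,1\}.$$

The truncation means that a large risk cannot be caused by a few very large estimates.

**Theorem 2.** *Suppose that C1–C5 hold.*

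(i) *Selection: $P(\hat I=I)\to1$ if and only if $H(y)=o\{(y\log y)^{-1/2}\}$. If $(y\log y)^{1/2}H(y)\to\infty$, then $P(\hat\theta=0,\ \hat m=1)\to1$.*

(ii) *Asymptotic normality: if $H(y)=O(1/y)$, then $\sqrt n(\hat\theta_I-\theta_I)\to N(0,\varpi\Sigma_I^{-1})$ in distribution.*

(iii) *Oracle risk: $n\mathcal R_n\to v_0$ if and only if $H(y)=o\{(y\log y)^{-1}\}$.*

(iv) *Order of the risk: if $H(y)\asymp y^{-\alpha}$ with $1/2<\alpha\le1$, then $\mathcal R_n\asymp n^{1-2\alpha}(\log n)^\alpha$.*

(v) *Other penalties: if $\log n$ in (4) is replaced by any $\ell_n\in[1,n]$ and $H(y)\asymp1/y$, then $\liminf n\mathcal R_n/\ell_n>0$.*

**Remark 3.** For Cauchy errors, (i) and (ii) give the oracle property in its usual sense, while (iv) gives $n\mathcal R_n\asymp\log n$. By (v), no diverging penalty in this range avoids an unbounded loss of efficiency. The lower bounds in (iv) and (v) do not use C5. They hold for any grid of tuning parameters that contains $m=1$, $\varrho=\infty$.

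### 2.4. A criterion based on differences of losses

A very large error contributes the same amount to the loss of every reasonable fit, so it cancels in differences. We therefore estimate the price of a parameter from a difference, following the slope heuristics of Birgé and Massart (2007). With $N'=\lfloor N/2\rfloor$, put

$$\hat\Delta=\frac{L_{N'}-L_N}{N-N'}.$$

The two parts of the model are then tuned separately.

- Let $\tilde m$ minimize $L_m+2\hat\Delta m$ over $1\le m\le N$, and let $\tilde\beta$ be the unpenalized slope estimate at level $\tilde m$.
- Let $\tilde\theta$ minimize $L_N(t)+\hat\Delta\,p_1(t)\log n$ over the lasso path at level $N$.

The procedure is scale equivariant and needs no density estimate. The first step is an Akaike-type rule, in the spirit of Burman and Nolan (1995).

**Theorem 3.** *Suppose that C1–C4 hold. Whatever the tails of $\varepsilon$:*

(i) *$\|\tilde\beta-\beta\|^2\le Cn^{-(2b-1)/(a+2b)}$ with probability $1-O(n^{-2})$;*

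(ii) *the support of $\tilde\theta$ equals $I$ with probability tending to one, and $\sqrt n(\tilde\theta_I-\theta_I)\to N(0,\varpi\Sigma_I^{-1})$ in distribution;*

(iii) *$nE\min\{|\tilde\theta-\theta|^2,1\}\to v_0$.*

**Remark 4.** The rate in (i) is the minimax rate of Hall and Horowitz (2007). Du et al. (2018) obtain it with a truncation level that depends on $a$ and $b$. Here it is attained without knowledge of $a$ or $b$ and without a logarithmic loss.

## 3. The simulation designs revisited

In the variable selection study of Du et al. (2018, Section 3.2), $X$ is Brownian motion, $Z$ is normal, and $\beta$ is a combination of two eigenfunctions. With $Z$ independent of $X$, conditions C1–C5 hold for all six of their error laws. Table 1 lists the consequences, together with two heavier-tailed families.

**Table 1.** Asymptotic behaviour of the SIC-tuned estimator. Orders of $n_e$ are in probability.

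| Error law | Order of $n_e$ | Selection | $\mathcal R_n$ |
|---|---|---|---|
| Normal; $t(3)$; log-normal; normal with 20% $t(3)$ | $n/\log n$ | consistent | $\sim v_0/n$ |
| Cauchy; normal with 1% Cauchy | $n/\log^2n$ | consistent | $\asymp(\log n)/n$ |
| $H(y)\asymp y^{-\alpha}$, $1/2<\alpha<1$ | $n^{2-1/\alpha}/\log n$ | consistent | $\asymp n^{1-2\alpha}(\log n)^\alpha$ |
| $H(y)\asymp y^{-\alpha}$, $0<\alpha\le1/2$ | tends to zero | $P(\hat\theta=0)\to1$ | $\asymp1$ |

The model error reported by Du et al. is at least a constant multiple of $\mathcal R_n$, so the lower bounds apply to it as well.

Their Table 2 shows no wrongly excluded variable for CQR under Cauchy errors. This does not contradict Theorem 2. The excess risk comes from rare samples, and it requires a grid for $\varrho$ that reaches fits omitting a relevant variable. Their grid is not stated. We report no numerical experiments of our own.

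## 4. Conclusion

Tuning by the logarithm of the check loss reintroduces tail conditions that the check loss had removed. Under C1–C5 we have found these conditions exactly, and Cauchy errors violate the one for oracle risk. Tuning by differences of losses removes them again.

The results assume fixed $p$ and $M$ and sub-Gaussian covariates, and we have not removed C5 from Theorem 2. The condition on $N$ is asymptotic and gives no guidance for small samples.

## Appendix. Proofs of theorems

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line and depend only on the model and the sequence $N$. Put

$$s=a+2b,\quad m_*=n^{1/s},\quad e_m^2=\frac{m+\log n}{n},\quad B_m=m+\log n+nm^{1-s},\quad \vartheta_n=\Big(\frac{N\log n}{n^{1/4}}\Big)^{2/3}.$$

Note that $s>4$ and $\vartheta_n\to0$.

On $\mathbb R^n$, let $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$. Write $\mathbf Xh=(\langle h,X_i\rangle)_i$, and let $\boldsymbol\eta$ be the matrix with rows $\eta_i^T$. For $w=(\delta,h)\in\mathbb R^p\times L^2$, define

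$$u_w=\boldsymbol\eta\delta+\mathbf Xh,\qquad \|w\|_m^2=\delta^T\Sigma\delta+\langle h,Kh\rangle+m^{-a}\|h\|^2.$$

**Lemma 1.** *With probability $1-O(n^{-2})$, for all $m\le N$ and all $w=(\delta,h)$, $w'=(\delta',h')$,*

$$|\langle u_w,u_{w'}\rangle_n-\delta^T\Sigma\delta'-\langle h,Kh'\rangle|\le Ce_m\|w\|_m\|w'\|_m, \tag{A.1}$$

$$\Big(\frac1n\sum_iu_{w,i}^4\Big)^{1/4}\le C\|w\|_m,\quad \max_i|u_{w,i}|\le C\sqrt n\,e_m\|w\|_m,\quad \Big|\frac1n\sum_iu_{w,i}\Big|\le Ce_m\|w\|_m. \tag{A.2}$$

**Proof.** Let $\xi_i=(\Sigma^{-1/2}\eta_i,(K+m^{-a})^{-1/2}X_i)$. These vectors are sub-Gaussian by C1. Their covariance $\Xi$ has norm one and trace at most $Cm$. Also $u_{w,i}=\langle z,\xi_i\rangle$ for a vector $z$ of norm $\|w\|_m$. We use two standard bounds, for $y\ge1$ with $\operatorname{tr}\Xi+y\le n$.

First, the sample covariance differs from $\Xi$ by at most $C\{(\operatorname{tr}\Xi+y)/n\}^{1/2}$ in operator norm, with probability at least $1-e^{-y}$ (Koltchinskii & Lounici, 2017, Theorem 9). This gives (A.1).

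Second, let $G\subset\mathbb R^n$ be symmetric, with Gaussian width $\mathrm w(G)$ and Euclidean radius $\mathrm{rad}(G)$. Talagrand's comparison theorem and Chevet's inequality (Vershynin, 2018, Sections 8.6–8.7) give, with probability at least $1-2e^{-y}$,

$$\sup_{v\in G,\ \|z\|\le1}\sum_iv_i\langle z,\xi_i\rangle\le C\{\mathrm w(G)+\mathrm{rad}(G)(\operatorname{tr}\Xi+y)^{1/2}\}.$$

Take for $G$ the unit ball of $\ell_{4/3}$, the unit ball of $\ell_1$, and $\{\pm n^{-1}(1,\dots,1)\}$. Their widths are at most $Cn^{1/4}$, $C\sqrt{\log n}$ and $n^{-1/2}$. This gives (A.2). Finally take $y=3\log n$ and a union bound over $m$. ∎

Let $P_m$ be the projection onto $\mathcal H_m$, and let $P_m^\perp$ be its complement. Put

$$T_m=\|P_m^\perp\beta\|,\qquad R_m=\|\mathbf XP_m^\perp\beta\|_n,\qquad \Gamma_j^2=\sum_{l>j}\gamma_l^2.$$

The next lemma applies the argument of Davis and Kahan (1970) to relative perturbations; see Jirak and Wahl (2020) for that point of view.

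**Lemma 2.** *On the event of Lemma 1, $\hat\lambda_m/\lambda_m\to1$ uniformly in $m\le N$, and the following hold.*

(a) *For $m\le N$, $\ nR_m^2\le Cnm^{-a}T_m^2\le C\{nm^{1-s}+(m+\log n)m^{-2a}\}$.*

(b) *If $\Gamma_j^2\ge cj^{1-2b}$ for all $j\geq1$, then $T_m^2\ge cm^{1-2b}$ for $m\le m_*$.*

(c) *Under the assumption of Theorem 1(ii), as $m\to\infty$ with $m/m_*\to0$,*

$$T_m^2\sim\frac{\gamma_*^2m^{1-2b}}{2b-1},\qquad R_m^2\sim\frac{\lambda_*\gamma_*^2m^{1-s}}{s-1}.$$

**Proof.** Put $E=\hat K-K$ and $K_m=K+m^{-a}$. By (A.1), $\|K_m^{-1/2}EK_m^{-1/2}\|\le Ce_m$. The min–max principle gives the claim on eigenvalues. We also have $K_m\le2(\hat K+m^{-a})$.

Fix $\zeta>0$, and suppose that $\lambda_{j_1}\ge(1+\zeta)\lambda_m\ge(1+\zeta)^2\lambda_{j_2}$, where $j_1=0$ is allowed with $\lambda_0=\infty$. We claim that

$$\Gamma_{j_2}-C_\zeta e_mm^{-a/2}\le T_m\le\Gamma_{j_1}+C_\zeta e_mm^{-a/2}. \tag{A.3}$$

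Let $J$ project onto $\phi_1,\dots,\phi_{j_1}$, and put $A=K^{1/2}JP_m^\perp$. Since $\hat K$ commutes with $P_m$,

$$A=(K^{-1}J)A(\hat KP_m^\perp)-K^{-1/2}JEP_m^\perp.$$

The first term has norm at most $(\hat\lambda_m/\lambda_{j_1})\|A\|$. The second has norm at most $Ce_mm^{-a/2}$, because $\|K^{-1/2}JK_m^{1/2}\|\le C$ and $\|K_m^{1/2}P_m^\perp\|\le Cm^{-a/2}$. Hence $\|A\|\le C_\zeta e_mm^{-a/2}$. Now $\|P_m^\perp J\beta\|\le\|A\|(\sum_j\gamma_j^2/\lambda_j)^{1/2}$, and the series converges by C2. This gives the upper bound.

For the lower bound, let $J'$ project onto the $\phi_j$ with $j>j_2$, and put $A'=J'P_m\hat K^{1/2}$. With inverses taken on $\mathcal H_m$,

$$A'=(KJ')A'(\hat K^{-1}P_m)+J'EP_m\hat K^{-1/2}.$$

The same argument gives $\|A'\|\le C_\zeta e_mm^{-a/2}$. Moreover,

$$\|\hat K^{-1/2}P_m\beta\|^2\le C\langle\beta,(\hat K+m^{-a})^{-1}\beta\rangle\le C\langle\beta,K_m^{-1}\beta\rangle\le C.$$

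Thus $\|J'P_m\beta\|\le C_\zeta e_mm^{-a/2}$. Since $T_m\ge\|J'\beta\|-\|J'P_m\beta\|$, (A.3) follows.

Take $\zeta=1$ and $j_1=\lfloor cm\rfloor$, and use $R_m^2\le\hat\lambda_mT_m^2$. This proves (a).

For $m\le m_*$ we have $e_m^2m^{-a}/m^{1-2b}\le Cm_*^{-2a}\to0$. Taking $j_2=\lceil Cm\rceil$ proves (b). Taking $j_1/m$ and $j_2/m$ arbitrarily close to one proves the formula for $T_m$ in (c).

For a fixed integer $l$,

$$R_m^2=\sum_{m<j\le lm}\hat\lambda_j(T_{j-1}^2-T_j^2)+R_{lm}^2.$$

Replace $\hat\lambda_j$ by $\lambda_*j^{-a}$ and sum by parts. The sum is asymptotic to $\lambda_*\gamma_*^2\int_m^{lm}y^{-s}dy$, while $R_{lm}^2\le C(lm)^{1-s}$. Letting $l\to\infty$ completes (c). ∎

We now describe the loss. A fit $(\nu,t,\varphi)$ at level $m$ is represented by $\omega=(d,w)$, where

$$d_k=\nu_k-c_k,\qquad w=(\delta,h),\qquad \delta=t-\theta,\qquad h=\delta^Tg+\varphi-\beta.$$

Then $u_w$ is the vector of fitted minus true regression values. These points form an affine space $\mathcal A_m$, in which

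$$h=h_1+P_m^\perp(\delta^Tg-\beta),\qquad h_1\in\mathcal H_m\text{ arbitrary}. \tag{A.4}$$

The spaces $\mathcal A_m$ increase with $m$. Each is contained in the linear space $\mathcal W_m$ of all $(d,\delta,h)$ with $h$ in the span of $\mathcal H_m$, $\beta$ and $g_1,\dots,g_p$. This space has dimension at most $Cm$. Put $\|\omega\|_m^2=|d|^2+\|w\|_m^2$.

The loss of the fit is $S+D(\omega)$, where

$$D(\omega)=\sum_{k,i}\{\rho_{\tau_k}(\varepsilon_i-c_k-d_k-u_{w,i})-\rho_{\tau_k}(\varepsilon_i-c_k)\}.$$

Let $\psi_{ik}=\tau_k-1(\varepsilon_i\le c_k)$ and $\psi_i=\sum_k\psi_{ik}$, so that $E\psi_i^2=\sigma^2$. We approximate $D$ by

$$Q(\omega)=\sum_k\Big(\frac n2f_kd_k^2-d_k\sum_i\psi_{ik}\Big)+\frac{n\bar f}2\|u_w\|_n^2-\psi^Tu_w.$$

Finally, let $V_m\subset\mathbb R^n$ be the space of vectors $(Z_i^Tt+\langle\varphi,X_i\rangle)_i$ with $t\in\mathbb R^p$ and $\varphi\in\mathcal H_m$. The next lemma is a uniform expansion of the type studied by He and Shao (2000).

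**Lemma 3.** *Given covariates that satisfy Lemma 1, the following hold with probability $1-O(n^{-2})$, for all $m\le N$.*

(a) *$S\ge cn$, $\ |\sum_i\psi_{ik}|\le Cne_1$, and $|\psi^Tu_w|\le Cne_m\|u_w\|_n$ on $\mathcal W_m$. The projection of $\psi$ on $V_m$ has squared length $\sigma^2m+O(\sqrt{m\log n}+\log n)$.*

(b) *If $\omega,\omega'\in\mathcal W_m$ and $r=\max(\|\omega\|_m,\|\omega'\|_m)\le1$, then*

$$|(D-Q)(\omega')-(D-Q)(\omega)|\le Cn\|\omega'-\omega\|_m(r^2+\vartheta_nn^{-1/2})+C/n.$$

**Proof.** The first two bounds in (a) follow from Hoeffding's inequality, applied for $S$ to truncated summands. For a fixed projection $\Pi_0$ of rank $l$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives

$$\big||\Pi_0\psi|^2-\sigma^2l\big|\le C(\sqrt{l\log n}+\log n)$$

with probability $1-O(n^{-3})$. This gives the rest of (a), since $m\le\dim V_m\le m+p$.

For (b), put $v_{ik}=d_k+u_{w,i}$, define $v'_{ik}$ likewise, and let $\ell=\|\omega'-\omega\|_m$. By the identity of Knight (1998), $D(\omega')-D(\omega)$ equals the increment of the linear part of $Q$ plus

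$$\sum_{i,k}\int_{v_{ik}}^{v'_{ik}}\{1(\varepsilon_i\le c_k+y)-1(\varepsilon_i\le c_k)\}\,dy. \tag{A.5}$$

By C4 and (A.2), the mean of (A.5) is $\frac12\sum_{i,k}f_k(v_{ik}'^2-v_{ik}^2)+O(n\ell r^2)$. The sum in this expression differs from the increment of the quadratic part of $Q$ only through the cross terms $f_kd_k\sum_iu_{w,i}$. Their increment is $O(n\ell e_mr)$ by (A.2).

Each integral in (A.5) is at most $|v'_{ik}-v_{ik}|\,1(|\varepsilon_i-c_k|\le|v_{ik}|+|v'_{ik}|)$ in absolute value. So (A.5) is a sum of $n$ independent terms, each bounded by $C\sqrt n\,e_m\ell$, with total variance at most $Cn\ell^2r$.

Put $e=(m\log n/n)^{1/2}$, so that $e_m\le Ce$. By Bernstein's inequality, (A.5) is within $Cn\ell(e\sqrt r+\sqrt n\,e^3)$ of its mean, except with probability $\exp(-C'm\log n)$. Here $C'$ can be made as large as we wish by increasing $C$. Further,

$$e\sqrt r\le r^2+e^{4/3},\qquad \sqrt n\,e^3\le e^{4/3}\le\vartheta_nn^{-1/2}.$$

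This proves the bound for a fixed pair. Take a union bound over $m$ and over pairs from an $n^{-4}$-net of the unit ball of $\mathcal W_m$. There are at most $\exp(Cm\log n)$ such pairs. Both $D$ and $Q$ are $Cn$-Lipschitz on the ball, so the bound extends to all pairs at a cost of $C/n$. ∎

Let $\Omega_n$ be the event on which Lemmas 1 and 3 hold, so that $P(\Omega_n^c)=O(n^{-2})$. Lemma 3(b) with one point equal to zero gives

$$|D(\omega)-Q(\omega)|\le C(\|\omega\|_m+\vartheta_n)(n\|\omega\|_m^2+1),\qquad \omega\in\mathcal W_m,\ \|\omega\|_m\le1. \tag{A.6}$$

**Lemma 4.** *There are $r_0,\zeta_0>0$ such that on $\Omega_n$, whenever $m\le N$ and $B_m\le\zeta_0n$:*

(a) *$|D(\omega)|\le C(n\|\omega\|_m^2+B_m)$ for $\omega\in\mathcal W_m$ with $\|\omega\|_m\le1$;*

(b) *$D(\omega)\ge cn\min(\|\omega\|_m^2,r_0^2)-CB_m$ for $\omega\in\mathcal A_m$;*

(c) *$|L_m-S|\le CB_m$.*

**Proof.** Part (a) follows from (A.6) and Lemma 3(a).

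For $\omega\in\mathcal A_m$, (A.4) and Lemma 2 give

$$m^{-a}\|h\|^2\le C(\langle h,\hat Kh\rangle+|\delta|^2+B_m/n).$$

Combining this with (A.1) yields $\|w\|_m^2\le C(\|u_w\|_n^2+B_m/n)$. Lemma 3(a) then gives

$$Q(\omega)\ge cn\|\omega\|_m^2-CB_m,\qquad \omega\in\mathcal A_m. \tag{A.7}$$

By (A.6), part (b) holds on the ball $\|\omega\|_m\le r_0$ if $r_0$ is small.

The point $\omega_0=(0,0,-P_m^\perp\beta)$ belongs to $\mathcal A_m$ and has $n\|\omega_0\|_m^2\le CB_m$. So $D(\omega_0)\le CB_m$. If $\zeta_0$ is small, $\omega_0$ lies inside the ball, and $D(\omega_0)$ is smaller than every value of $D$ on the boundary of the ball in $\mathcal A_m$. Convexity extends (b) to all of $\mathcal A_m$. Part (c) follows from (b) and the bound on $D(\omega_0)$. ∎

Define

$$\theta^\star=\theta+(n\bar f\Sigma)^{-1}\boldsymbol\eta^T\psi,\qquad q(t)=\frac{n\bar f}2(t-\theta^\star)^T\Sigma(t-\theta^\star),\qquad W=\sqrt n\,|\theta^\star-\theta|.$$

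Let $\theta^o$ minimize $q$ among vectors supported on $I$. Then $\theta^o_I=\theta_I+(n\bar f\Sigma_I)^{-1}\sum_i\eta_{i,I}\psi_i$. Consequently,

$$\sqrt n(\theta^o_I-\theta_I)\to N(0,\varpi\Sigma_I^{-1}),\qquad nE|\theta^o-\theta|^2=v_0,\qquad \sqrt n|\theta^o-\theta|\le CW,\qquad EW^4\le C. \tag{A.8}$$

**Lemma 5.** *There is $r_1>0$ such that the following holds on $\Omega_n$. Let $m\le m'\le N$, $r\le r_1$ and $B_{m'}\le nr^2$, and put*

$$\kappa=r^2+\|g\|m^{-a/2}r+\vartheta_nn^{-1/2}.$$

*Let $\hat t$ be a point of the lasso path at level $m$ whose fit satisfies $\|\omega\|_{m'}\le r$. Then the support of $\hat t$ contains $I$.*

*Suppose also that, for some $\Pi>0$,*

$$L_m(\hat t)\le L_m(t)-\Pi\{p_1(\hat t)-|I|\}$$

*for every point $t$ of that path with support $I$. If $\hat t$ has support $I$, then $|\hat t-\theta^o|\le C\kappa$. Otherwise,*

$$\Pi+n|\hat t-\theta^o|^2\le C(n\kappa^2+W^2).$$

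**Proof.** We have $|\hat t-\theta|\le Cr$, which gives the first claim. Also $e_{m'}\le r$, and Lemma 3(a) gives $|\theta^\star-\theta|+|\theta^o-\theta|\le Cr$.

*Step 1: the profile loss.* For $y\in\mathbb R^p$ consider the shift $(0,y,P_m^\perp y^Tg)$. It preserves $\mathcal A_m$, changes $t$ by $y$, and has $\|\cdot\|_{m'}$-norm at most $C|y|$.

Fix a constant $A$; the constants in this step may depend on it. Shifting the fit of $\hat t$ and applying Lemma 4 at level $m'$ shows that

$$|L_m(t)-S|\le Cnr^2\qquad\text{for }|t-\theta|\le Ar. \tag{A.9}$$

By Lemma 4(b), a fit $\omega_t$ attaining $L_m(t)$ then has $\|\omega_t\|_{m'}\le Cr$.

Let $t'$ lie in the same ball, and shift $\omega_t$ by $y=t'-t$. This adds $\boldsymbol\eta y+\mathbf XP_m^\perp y^Tg$ to $u_w$. The second vector has $\|\cdot\|_n$-norm at most $C\|g\|m^{-a/2}|y|$. By Lemma 3(a) and the Cauchy–Schwarz inequality, it contributes $O(n\|g\|m^{-a/2}r|y|)$ to the increment of $Q$. By (A.1), the first vector contributes

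$$-\psi^T\boldsymbol\eta y+n\bar f\{y^T\Sigma(t-\theta)+\tfrac12y^T\Sigma y\}+O(nr^2|y|)=q(t')-q(t)+O(nr^2|y|).$$

Lemma 3(b) now bounds $L_m(t')-L_m(t)$ from above. Interchanging $t$ and $t'$, and using $1/n\le n\kappa^2$, we obtain

$$|(L_m-q)(t')-(L_m-q)(t)|\le Cn(\kappa|t'-t|+\kappa^2). \tag{A.10}$$

*Step 2: a point of the path with support $I$.* By (A.9) at $t=\theta$ and Lemma 4(b), $|\hat\theta^{CQR}-\theta|\le Cr$. So the weights in (3) are at most $C$ on $I$ and at least $cr^{-2}$ outside $I$.

Let $t^\dagger$ minimize (3) with $\varrho=nr^{5/2}$. Comparison with $\theta$ gives $L_m(t^\dagger)\le S+Cnr^2$, and hence $|t^\dagger-\theta|\le Cr$. Choose $A$ so that $\hat t$, $t^\dagger$ and $\theta^o$ lie within $Ar/2$ of $\theta$.

By (A.9), the convex function $L_m(\cdot)$ is $Cnr$-Lipschitz on this smaller ball. Outside $I$ the penalty has slope at least $cnr^{1/2}$, which is larger if $r_1$ is small. Hence $t^\dagger$ has support exactly $I$.

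Optimality gives $L_m(t^\dagger)\le L_m(\theta^o)+C\varrho|t^\dagger-\theta^o|$. For $t$ supported on $I$,

$$q(t)-q(\theta^o)\ge cn|t-\theta^o|^2. \tag{A.11}$$

Since $\varrho\le n\kappa$, (A.10) yields $|t^\dagger-\theta^o|\le C\kappa$. Therefore $L_m(t^\dagger)\le L_m(\theta^o)+Cn\kappa^2$.

*Step 3: comparison.* Apply the hypothesis with $t=t^\dagger$ and use (A.10). This gives

$$q(\hat t)-q(\theta^o)+\Pi\{p_1(\hat t)-|I|\}\le Cn(\kappa|\hat t-\theta^o|+\kappa^2).$$

If $\hat t$ has support $I$, conclude by (A.11). Otherwise use $p_1(\hat t)-|I|\ge1$ and $q(\hat t)-q(\theta^o)\ge cn|\hat t-\theta^o|^2-CW^2$. ∎

We shall apply Lemma 5 with $\Pi\ge c\log n$ and with $n\kappa^2/\Pi$ smaller than a suitable constant. In that case $\hat t$ has support $I$ unless $W^2\ge c\log n$, and

$$|\hat t-\theta^o|\le C\kappa+Cn^{-1/2}W\,1(W^2\ge c\log n). \tag{A.12}$$

**Proof of Theorem 1.** Put

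$$x=\frac{S\log n}{n^2}=\frac{\bar f}{n_e},\qquad A_n=\frac{n^2}{\log n}.$$

On $\Omega_n$ we have $nx\ge c\log n$. Steps 1 and 2 use no tail condition.

*Step 1: the price of a parameter.* On $\Omega_n$, every candidate in (4) has loss at least $L_N\ge S-o(n)$. Comparison in (3) with the fit $(\nu_k,t,\varphi)=(c_k,0,0)$ shows that its loss is at most $S+Cn$. So all these losses lie in $[S/2,CS]$.

Let $\hat L$ be the selected loss, and let $(m,t)$ be any candidate. The mean value theorem for the logarithm gives

$$\hat L-L_m(t)\le\Lambda\,\frac{nx}2\,\{m+p_1(t)-\hat m-|\hat I|\},\qquad \tfrac12\le\Lambda\le C. \tag{A.13}$$

Here $\Lambda S$ lies between the two losses. In particular, $\Lambda=1+o(1)$ if both losses equal $S+o(n)$.

*Step 2: localization.* Work on $\mathcal E_n=\Omega_n\cap\{x\le x_0\}$, where $x_0$ is a small constant. Put $m_x=\lceil x^{-1/s}\rceil$. Then $m_x=o(m_*)$, and $B_m\le m+Cnxm_x$ for $m\ge m_x$.

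Compare the selected fit with the unpenalized fit at level $m_x$. If $\hat m>m_x+p$, then (A.13) and Lemma 4(c) give

$$\tfrac14nx(\hat m-m_x-p)\le L_{m_x}-L_{\hat m}\le C\hat m+Cnxm_x.$$

Since $nx\to\infty$, it follows that $\hat m\le m':=\lceil Cm_x\rceil$. The same comparison gives $\hat L\le S+Cnxm_x$.

By Lemma 4(b), the selected fit $\hat\omega$ satisfies

$$\|\hat\omega\|_{m'}\le r,\qquad r^2=Cxm_x\asymp x^{1-1/s}, \tag{A.14}$$

where the constant is chosen so that $B_{m'}\le nr^2$. Since $\hat\beta-\beta=h-\delta^Tg$, we obtain

$$\|\hat\beta-\beta\|^2\le Cm_x^ar^2\le Cx^{(2b-1)/s}\qquad\text{on }\mathcal E_n. \tag{A.15}$$

If $\Gamma_j^2\ge cj^{1-2b}$ for all $j$, Lemma 2(b) gives $\|\hat\beta-\beta\|^2\ge T_{\hat m}^2\ge c\hat m^{1-2b}$. In that case

$$\hat m\ge cm_x. \tag{A.16}$$

*Step 3: proof of (i).* The levels $\tau_k$ are symmetric about $1/2$, so

$$\sum_k\rho_{\tau_k}(y-c_k)=\tfrac M2|y|+O(1). \tag{A.17}$$

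Therefore

$$x\wedge1\le C\Big(\sum_i\chi_i+\frac{\log n}n\Big),\qquad\text{where }\chi_i=\frac{|\varepsilon_i|}{A_n}\wedge1. \tag{A.18}$$

The tail assumption gives $\int_0^{A_n}H=o\{(A_n/\log A_n)^{1/2}\}$. As $A_n\log A_n\sim2n^2$, we get $nE\chi_1\to0$. Thus $x\to0$ in probability, and (A.15) proves (i).

*Step 4: proof of (ii).* Here $o(\cdot)$ refers to $n\to\infty$ and $x\to0$ on $\mathcal E_n$. By (A.16), $\hat m\asymp m_x\to\infty$.

Consider $m\asymp m_x$ and $\omega\in\mathcal A_m$ with $\|\omega\|_m\le Cr$. This covers $\hat\omega$ and, by Lemma 4, the unpenalized fits at these levels. Since $e_m=o(r)$, the linear terms of $Q$ are $o(nr^2)$. In (A.4), the vectors $\mathbf Xh_1$ and $\mathbf XP_m^\perp(\delta^Tg-\beta)$ are orthogonal, and $\|\mathbf XP_m^\perp\delta^Tg\|_n=o(r)$. So (A.1) and (A.6) give

$$D(\omega)=\frac n2\sum_kf_kd_k^2+\frac{n\bar f}2\big(\delta^T\Sigma\delta+\|\mathbf Xh_1\|_n^2+R_m^2\big)+o(nr^2). \tag{A.19}$$

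In particular, $L_m=S+n\bar fR_m^2/2+o(nr^2)$.

By (A.13), $\hat L\le L_{\hat m}+Cnx=L_{\hat m}+o(nr^2)$. Hence (A.19) shows that the selected fit has $|\delta|+\|\mathbf Xh_1\|_n=o(r)$. Now

$$\hat\beta-\beta=(h_1-P_{\hat m}\delta^Tg)-P_{\hat m}^\perp\beta,\qquad \|h_1\|^2\le\|\mathbf Xh_1\|_n^2/\hat\lambda_{\hat m}.$$

It follows that $\|\hat\beta-\beta\|^2=T_{\hat m}^2+o(m_x^{1-2b})$.

Finally, compare the selected fit with the unpenalized fit at $m_0=\lceil(\lambda_*\gamma_*^2n_e)^{1/s}\rceil$. By (A.13),

$$\bar fR_{\hat m}^2+x\hat m\le\bar fR_{m_0}^2+xm_0+o(xm_0).$$

Divide by $xm_0$ and use Lemma 2(c). With $G(y)=y^{1-s}/(s-1)+y$, this reads $G(\hat m/m_0)\le G(1)+o(1)$. The function $G$ has its unique minimum at $1$, so $\hat m/m_0\to1$. The formula for $T_m$ in Lemma 2(c) completes the proof. ∎

**Proof of Theorem 2.** *Step 1: a lower bound.* Apply (A.13) to the candidate $m=1$, $t=0$. If $\hat m+|\hat I|\ge2$, then $nx/4\le L_1(0)-\hat L\le Cn$. So on $\Omega_n$, the inequality $x>x_1$, for a large constant $x_1$, forces $\hat m=1$ and $\hat\theta=0$.

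The summands of $S$ are nonnegative. By (A.17), $x>x_1$ as soon as some $|\varepsilon_i|$ exceeds $y_n=CA_n$. Thus

$$P(\hat\theta=0,\ \hat m=1)\ge1-\{1-H(y_n)\}^n-O(n^{-2}). \tag{A.20}$$

Also $\mathcal R_n\ge cP(\hat\theta=0)$, because $\theta\ne0$.

We have $y_n\log y_n\asymp n^2$ and $y_{n+1}/y_n\to1$, and $H$ is monotone. Therefore:

- $nH(y_n)\to0$ if and only if $H(y)=o\{(y\log y)^{-1/2}\}$;
- $n^2H(y_n)$ tends to zero, or is bounded, if and only if the same is true of $(y\log y)H(y)$.

Hence (A.20) gives the necessity in (i), the second statement of (i), and the lower bound in (iv).

The derivations of (A.13) and (A.20) are unchanged if the factor $\log n$ in (4), $x$ and $A_n$ is replaced by $\ell_n$. Then $nH(y_n)\ge c\ell_n/n$, which proves (v).

*Step 2: an upper bound.* On $\mathcal E_n$, apply Lemma 5 with $m=\hat m$, with $m'$ and $r$ from (A.14), and with $\Pi=nx/4$. Its hypothesis holds by (A.13).

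Put $\iota=(a-1)/s$. By C5, either $g=0$ or (A.16) holds. In both cases $\|g\|^2\hat m^{-a}r^2\le Cx^{1+\iota}$. Also $r^4\le Cx^{1+\iota}$, since $s>a+1$. Therefore

$$\kappa^2\le Cx^{1+\iota}+C\vartheta_n^2/n. \tag{A.21}$$

If $x_0$ is small, then so is $n\kappa^2/\Pi$. Hence (A.12) holds for $\hat\theta$ on $\mathcal E_n$, and there $\hat I=I$ unless $W^2\ge c\log n$.

Under the tail condition in (i), $P(\mathcal E_n)\to1$ by Step 3 of the previous proof. Since $W=O_p(1)$, the sufficiency in (i) follows.

If $H(y)=O(1/y)$, then (A.18) gives $x=O_p(n^{-1}\log^2n)$. So $n\kappa^2\to0$ in probability, and (ii) follows from (A.8) and (A.12).

*Step 3: the risk.* Put $U=|\hat\theta-\theta|\wedge1$ and $U^o=|\theta^o-\theta|$. On $\mathcal E_n$ we have $|U-U^o|\le|\hat\theta-\theta^o|$. By (A.8),

$$E\{(U-U^o)^2;\mathcal E_n^c\}\le CP(\mathcal E_n^c)+Cn^{-2}\le CE(x\wedge1)^{1+\iota}+Cn^{-2}.$$

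Together with (A.12), (A.21) and $EW^4\le C$, this gives

$$E(U-U^o)^2\le CE(x\wedge1)^{1+\iota}+o(1/n). \tag{A.22}$$

For independent nonnegative variables and $\alpha'\ge1$, the inequality of Rosenthal (1970) states that $E(\sum\chi_i)^{\alpha'}\le C\{\sum E\chi_i^{\alpha'}+(\sum E\chi_i)^{\alpha'}\}$. With (A.18) it gives

$$E(x\wedge1)^{1+\iota}\le CnA_n^{-1-\iota}\int_0^{A_n}y^\iota H(y)\,dy+C\Big(\frac n{A_n}\int_0^{A_n}H\Big)^{1+\iota}+o(1/n). \tag{A.23}$$

Suppose that $H(y)=o\{(y\log y)^{-1}\}$. The first term in (A.23) is $o\{n/(A_n\log A_n)\}=o(1/n)$. The second is $O\{(n^{-1}\log^2n)^{1+\iota}\}=o(1/n)$. Then (A.22) and (A.8) give $n\mathcal R_n\to v_0$.

Suppose next that $H(y)\asymp y^{-\alpha}$ with $1/2<\alpha\le1$. The first term has order $nA_n^{-\alpha}=n^{1-2\alpha}(\log n)^\alpha$. The second is $O\{(nA_n^{-\alpha}\log n)^{1+\iota}\}$, which is smaller. This gives the upper bound in (iv).

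It remains to prove the necessity in (iii). Suppose that $n\mathcal R_n\to v_0$. By (A.20), $n^2H(y_n)$ is bounded, so (i) and (ii) apply. Fatou's lemma then gives $\liminf nE(U^2;\hat\theta\ne0)\ge v_0$. Since

$$n\mathcal R_n\ge nE(U^2;\hat\theta\ne0)+cnP(\hat\theta=0),$$

we must have $nP(\hat\theta=0)\to0$. By (A.20), $n^2H(y_n)\to0$, as required. ∎

**Proof of Theorem 3.** Work on $\Omega_n$, and put $\Delta=\sigma^2/(2\bar f)$.

Let $m_*\le m\le N$, so that $B_m\le Cm$. By Lemma 4 and (A.7), the minimizers of $D$ and of $Q$ over $\mathcal A_m$ satisfy $\|\omega\|_m^2\le Cm/n$. Hence (A.6) gives

$$L_m-S=\min_{\mathcal A_m}Q+o(m).$$

The part of $Q$ that involves $d$ has minimum $O(\log n)$. The vector $u_w$ ranges over $V_m-\mathbf XP_m^\perp\beta$. Over $V_m$ itself, Lemma 3(a) shows that the minimum of $n\bar f\|u\|_n^2/2-\psi^Tu$ is $-\Delta m+o(m)$.

In both minimization problems the minimizer has $\|u\|_n^2\le Cm/n$. So translating by $\mathbf XP_m^\perp\beta$ changes the minimum by $O\{(mnR_m^2)^{1/2}\}$. By Lemma 2(a), $nR_m^2\le C(nm^{1-s}+1)$. Consequently,

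$$|L_m-S+\Delta m|\le\{C(m_*/m)^{s/2}+o(1)\}\,m,\qquad m_*\le m\le N. \tag{A.24}$$

Since $N/m_*\to\infty$, it follows that $\hat\Delta=\Delta+o(1)$.

Let $m_1=\lceil Am_*\rceil$ for a large constant $A$. By (A.24),

$$\tfrac12\Delta m\le L_m+2\hat\Delta m-S\le\tfrac32\Delta m,\qquad m_1\le m\le N.$$

Hence $\tilde m\le3m_1$ and $L_{\tilde m}\le S+Cm_*$. Lemma 4(b) at level $3m_1$ shows that the selected fit has $\|\omega\|_{3m_1}^2\le Cm_*/n$. Therefore

$$\|\tilde\beta-\beta\|^2\le Cm_*^{a+1}/n=Cn^{-(2b-1)/s},$$

which proves (i).

Comparison with the unpenalized fit gives $L_N(\tilde\theta)\le L_N+p\hat\Delta\log n\le S+CN$. By Lemma 4(b), Lemma 5 applies with $m=m'=N$, $r^2=CN/n$ and $\Pi=\hat\Delta\log n$. Here

$$\sqrt n\,\kappa\le C\{Nn^{-1/2}+N^{(1-a)/2}+\vartheta_n\}\to0.$$

So (A.12) holds for $\tilde\theta$ on $\Omega_n$, and $\tilde\theta$ has support $I$ unless $W^2\ge c\log n$. Part (ii) follows from (A.8). The argument for (A.22), with $\Omega_n$ in place of $\mathcal E_n$, gives

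$$E\big(|\tilde\theta-\theta|\wedge1-|\theta^o-\theta|\big)^2=o(1/n).$$

This proves (iii). ∎
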